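# An elementary proof of the min-sup theorem in convex infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a convex optimization problem $(P)$ with closed data and an arbitrary non-empty family of constraints in a separated locally convex space, let $(\Delta)$ be its surrogate dual. Goberna, López and Volle (RACSAM 109, 2015) proved that $\min(P)=\sup(\Delta)\in\mathbb{R}$ under three assumptions: $\sup(\Delta)<+\infty$, some Lagrangian is weakly inf-locally-compact, and the recession cone of $(P)$ is a linear space. They also showed that the optimal set is then the sum of a weakly compact convex set and a finite dimensional linear space. We give a short direct proof of this theorem under the same assumptions. It replaces conjugate functions, the Mackey topology and quasicontinuity by a connectedness argument and the minimization of a finite sum of exponentials.

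**Keywords** Convex infinite programming · Duality · Exponential penalty

**Mathematics Subject Classification** Primary 90C25; Secondary 49N15 · 46N10

## 1 Introduction

Given a real separated locally convex space $X$, a non-empty closed convex set $C\subset X$, a non-empty index set $T$, and proper convex lower semicontinuous (lsc) functions $f$ and $f_t$, $t\in T$, on $X$, we study the *convex infinite problem*

$$(P)\quad \inf_x f(x),\ \text{ s.t. } x\in C,\ f_t(x)\le 0,\ t\in T.$$

We write $F:=\{x\in X: f_t(x)\le 0,\ t\in T\}$, and $S(P)$ for the optimal set. Let $\mathbb{R}^{(T)}_+$ be the cone of functions $\lambda:T\to\mathbb{R}_+$ with finite support $\operatorname{supp}\lambda$, and let $\mathbb{P}(T):=\mathbb{R}^{(T)}_+\setminus\{0_T\}$. The *surrogate dual* of $(P)$, introduced in [7], is

$$(\Delta)\quad \sup_\lambda\ \inf_{C}\Big(f+\sum_{t\in T}\lambda_tf_t\Big),\ \text{ s.t. } \lambda\in\mathbb{P}(T),$$

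where the sum runs over $\operatorname{supp}\lambda$ only. Admitting $\lambda=0_T$ gives the Lagrangian dual $(D)$. If, in addition, the infimum is restricted to $C\cap\bigcap_{t\in T}\operatorname{dom}f_t$, one gets the perturbational dual $(Q)$. Since $\sum_t\lambda_tf_t\le0$ on $F$,

$$\sup(\Delta)\le\sup(D)\le\sup(Q)\le\inf(P).\tag{1.1}$$

The main result of Goberna, López and Volle [8, Sect. 3.2, Theorem 2] gives $\min(P)=\sup(\Delta)\in\mathbb{R}$ and describes $S(P)$. It assumes $\sup(\Delta)<+\infty$, a local compactness condition and a recession condition. Unlike its predecessor in [7], it does not assume that $(P)$ is feasible.

The proof in [8] takes place in the dual space $X^*$. One forms the infimum $h$ of the conjugates of the Lagrangians, and computes $h^*$ and the closed cone generated by $\operatorname{dom}h$. Three results on quasicontinuity for the Mackey topology are then invoked: a dual characterization of weak inf-local-compactness [10], a majorization theorem [13, Theorem 2.4], and a subdifferentiability criterion [13, Theorem 3.3]. The last of these supplies both the existence of solutions and the form of $S(P)$. The later treatment by Dinh, Goberna, López and Volle [5, Sect. 3], for feasible problems, rests on the same three results. For $X=\mathbb{R}^n$, related theorems go back to Rockafellar [14] and Karney [11]; see [9] for a correction to a formula used in [11].

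The proof given here stays in $X$ and uses none of those three results. It depends on two lemmas, each proved in a few lines, and both come from classical ideas.

The first lemma adapts the argument showing that a locally compact closed convex set without half-lines is compact (see Klee [12] and Dieudonné [4]). The second adapts the variational proof of Gordan's theorem by a sum of exponentials, presented by Borwein and Lewis [3, Sect. 2.2] following Hiriart-Urruty. Reading multipliers off an exponential penalty is also standard in finite dimensional convex and semi-infinite programming [1,2]. Our contribution is to observe that these two devices suffice for the whole theorem. The key point is that exponential multipliers are strictly positive, so they are admissible for $(\Delta)$ and do not alter the common domain of the functions involved.

Section 2 contains the notation and the two lemmas. Section 3 states and proves the min-sup theorem (Theorem 1). Section 4 recalls two of its consequences.

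## 2 Local compactness and exponential penalties

We begin with the notation and the standard facts to be used. We denote by $w$ the weak topology of $X$, by $\Gamma(X)$ the class of proper convex lsc functions on $X$, and by $\mathrm{i}_A$ the indicator function of $A\subset X$. We set $f_C:=f+\mathrm{i}_C$ and $[g\le c]:=\{x\in X:g(x)\le c\}$. A function $g$ is *$w$-inf-locally-compact* if $[g\le c]$ is $w$-locally-compact for every $c\in\mathbb{R}$. The recession cone of a non-empty closed convex set $A$ is $A_\infty:=\{d\in X:A+d\subset A\}$, and the recession function $g_\infty$ of $g\in\Gamma(X)$ is defined by $\operatorname{epi}g_\infty=(\operatorname{epi}g)_\infty$.

The following textbook facts [15,16] are the only external results needed, apart from elementary topology.

1. Closed convex sets are $w$-closed. Hence the functions in $\Gamma(X)$ are $w$-lsc.
2. If $A$ is closed and convex and $a\in A$, then $A_\infty=\bigcap_{\varepsilon>0}\varepsilon(A-a)$. Hence the recession cone of a non-empty intersection of closed convex sets is the intersection of their recession cones. Likewise, $[g\le c]_\infty=[g_\infty\le0]$ whenever $g\in\Gamma(X)$ and $[g\le c]\ne\emptyset$.
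3. A locally compact separated topological vector space is finite dimensional. Every finite dimensional subspace of $X$ has a closed complement.

### 2.1 A compactness criterion

A family of sets is called *directed* if the intersection of any two members contains a member.

**Lemma 1** *Let $\mathcal{B}$ be a directed family of closed convex subsets of $X$ whose intersection is $\{0_X\}$. If some member of $\mathcal{B}$ is $w$-locally-compact, then some member of $\mathcal{B}$ is $w$-compact.*

*Proof* Let $B_0\in\mathcal{B}$ be $w$-locally-compact. Choose a $w$-open set $U\ni0_X$ and a $w$-compact set $N$ with $B_0\cap U\subset N$. The $w$-compact set $N\setminus U$ misses the intersection of $\mathcal{B}$, so it misses some $B\in\mathcal{B}$, which can be taken inside $B_0$. Then $B\cap U=B\cap N$. This set contains $0_X$ and is both $w$-open and $w$-closed in $B$. As $B$ is convex, it is connected, and so $B=B\cap N$ is $w$-compact. □

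### 2.2 Finite convex systems

**Lemma 2** *Let $g_1,\dots,g_m\in\Gamma(X)$, $m\ge1$, be such that the sets*

$$E_c:=\{x\in C: g_i(x)\le c,\ i=1,\dots,m\},\quad c\in\mathbb{R},$$

*are $w$-compact (possibly empty). If*

$$\inf_C\sum_{i=1}^m\mu_ig_i\le0\quad\text{for all }\mu_1,\dots,\mu_m>0,\tag{2.1}$$

*then $E_0\neq\emptyset$.*

*Proof* By (2.1), the convex set $G:=C\cap\bigcap_i\operatorname{dom}g_i$ is non-empty. Fix an integer $n\ge1$ and put

$$\Phi:=\sum_{i=1}^m\exp(ng_i),$$

with $\exp(+\infty)=+\infty$. The function $\Phi$ is $w$-lsc, and $C\cap[\Phi\le e^{nc}]\subset E_c$ for every $c\in\mathbb{R}$. So $\Phi$ attains its infimum over $C$ at some $x\in G$. Let $\mu_i:=\exp(ng_i(x))>0$.

Given $y\in G$, the differentiable function

$$\varphi(s):=\sum_{i=1}^m\exp\big(n[(1-s)g_i(x)+sg_i(y)]\big)$$

satisfies $\varphi(s)\ge\Phi((1-s)x+sy)\ge\Phi(x)=\varphi(0)$ for $s\in[0,1]$, by the convexity of the $g_i$. Therefore

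$$0\le\varphi'(0)=n\sum_{i=1}^m\mu_i\big(g_i(y)-g_i(x)\big).$$

Thus $x$ minimizes $\sum_i\mu_ig_i$ over $G$, and hence over $C$, because this sum equals $+\infty$ on $C\setminus G$. Using the inequality $u-1\le u\ln u$ for $u>0$, and then (2.1), we get

$$\sum_{i=1}^m(\mu_i-1)\le\sum_{i=1}^m\mu_i\ln\mu_i=n\sum_{i=1}^m\mu_ig_i(x)\le0.$$

So $\mu_i\le m$ for each $i$, that is, $x\in E_{(\ln m)/n}$. The $w$-compact sets $E_{(\ln m)/n}$, $n\ge1$, are therefore non-empty and nested, and their intersection is $E_0$. □

*Remark 1* The separation argument behind the theorem of Fan, Glicksberg and Hoffman [6] produces weights that may vanish, together with an inequality on the common domain $G$ only. When a weight vanishes, this inequality need not extend to $C$ under the rule $0\times(+\infty)=0$ used in $(\Delta)$ and $(D)$; see [8, Example 2]. Lemma 2 avoids the difficulty because all its weights are positive.

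*Example 1* Let $X=C=\mathbb{R}$, $g_1\equiv1$ and $g_2(x)=x$. The infimum in (2.1) is always $-\infty$, but $E_0=\emptyset$. So the compactness assumption cannot be dropped from Lemma 2.

## 3 The min-sup property

The *recession cone* of $(P)$ is

$$\operatorname{rec}(P):=C_\infty\cap[f_\infty\le0]\cap\bigcap_{t\in T}[(f_t)_\infty\le0].$$

We can now prove [8, Theorem 2], with the linear space in its conclusion identified as $\operatorname{rec}(P)$.

**Theorem 1** *Let $C$, $f$ and $f_t$, $t\in T$, be as in Sect. 1, and suppose that*

$$\sup(\Delta)<+\infty,\tag{3.1}$$

$$f_C+\sum_{t\in T}\overline\lambda_tf_t\ \text{ is $w$-inf-locally-compact for some }\overline\lambda\in\mathbb{R}^{(T)}_+,\tag{3.2}$$

$$\operatorname{rec}(P)\text{ is a linear space.}\tag{3.3}$$

*Then $\min(P)=\sup(\Delta)\in\mathbb{R}$. Moreover, $\operatorname{rec}(P)$ is finite dimensional, and $S(P)=K+\operatorname{rec}(P)$ for some non-empty $w$-compact convex set $K$.*

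*Proof* Put $\beta:=\sup(\Delta)$, and let $\mathcal{J}$ be the family of non-empty finite subsets of $T$ containing $\operatorname{supp}\overline\lambda$. For $J\in\mathcal{J}$ and $c\in\mathbb{R}$, consider the closed convex sets

$$A(J,c):=C\cap[f\le c]\cap\bigcap_{t\in J}[f_t\le c],\qquad R_J:=C_\infty\cap[f_\infty\le0]\cap\bigcap_{t\in J}[(f_t)_\infty\le0].$$

The function in (3.2) is at most $c\,(1+\sum_t\overline\lambda_t)$ on $A(J,c)$, so $A(J,c)$ is $w$-locally-compact. By (3.1), $\inf_C(f+\sum_{t\in J}f_t)<+\infty$, so $A(J,c)\neq\emptyset$ for $c$ large enough. Whenever $a\in A(J,c)$, fact (2) gives

$$R_J=\bigcap_{\varepsilon>0}\varepsilon\big(A(J,c)-a\big).\tag{3.4}$$

In particular, each $R_J$ is $w$-locally-compact. The cones $R_J$, $J\in\mathcal{J}$, form a directed family with intersection $\operatorname{rec}(P)$.

*Step 1: reduction to $\operatorname{rec}(P)=\{0_X\}$.* The linear space $L:=\operatorname{rec}(P)$ is a $w$-closed subset of $R_J$, so it is $w$-locally-compact. By fact (3), it is finite dimensional and has a closed complement $Y$. If $d\in L$, both $d$ and $-d$ are recession directions of all the data. Hence $C$, $f$ and every $f_t$ are invariant under translation by $d$. In particular, $C=(C\cap Y)+L$.

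Let $(P')$ be the problem obtained from $(P)$ by replacing $C$ with $C\cap Y$. By invariance, the two problems have the same primal value and the same dual objective function, and $S(P)=S(P')+L$. Problem $(P')$ satisfies (3.1) and (3.2), and $\operatorname{rec}(P')=L\cap Y=\{0_X\}$. We may therefore assume that $\operatorname{rec}(P)=\{0_X\}$, and prove that $\min(P)=\beta\in\mathbb{R}$ with $S(P)$ convex and $w$-compact.

*Step 2: compactness.* By Lemma 1, some $R_{J_0}$ is $w$-compact. Being a cone, it equals $\{0_X\}$. Let $J\in\mathcal{J}$ contain $J_0$, and let $a\in A(J,c)$. The sets $\varepsilon(A(J,c)-a)$, $\varepsilon>0$, are nested, closed, convex and $w$-locally-compact. By (3.4), their intersection is $R_J=\{0_X\}$. By Lemma 1 again, one of them is $w$-compact. Thus $A(J,c)$ is $w$-compact for every finite $J\supset J_0$ and every $c\in\mathbb{R}$.

*Step 3: existence.* Take a finite $J\supset J_0$ and a real number $r>\beta$. We apply Lemma 2 to the functions $f-r$ and $f_t$, $t\in J$. The corresponding sets $E_c$ are closed convex subsets of $A(J,c+|r|)$, so they are $w$-compact. Condition (2.1) holds because, for any positive numbers $\mu$ and $\mu_t$, $t\in J$,

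$$\inf_C\Big(\mu(f-r)+\sum_{t\in J}\mu_tf_t\Big)=\mu\Big[\inf_C\Big(f+\sum_{t\in J}\frac{\mu_t}{\mu}f_t\Big)-r\Big]\le\mu(\beta-r)\le0.$$

Consequently, the $w$-compact convex set

$$\{x\in C: f(x)\le r,\ f_t(x)\le0,\ t\in J\}$$

is non-empty. As $J$ and $r$ vary, these sets form a directed family, so their intersection

$$K=\{x\in C\cap F: f(x)\le\beta\}$$

is non-empty, convex and $w$-compact. For $x\in K$, the properness of $f$ and (1.1) give $-\infty<f(x)\le\beta\le\inf(P)\le f(x)$. Hence $\min(P)=\beta\in\mathbb{R}$ and $S(P)=K$. □

*Remark 2* The proof does not assume that $(P)$ is feasible or that $\sup(\Delta)>-\infty$; both are conclusions. The case $\overline\lambda=0_T$ in (3.2) needs no separate treatment. By (1.1), under (3.1)–(3.3) the problems $(D)$ and $(Q)$ also have the value $\min(P)$.

## 4 Applications

We recall two consequences obtained in [8, Corollaries 2 and 3], which now also have proofs free of quasicontinuity.

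### 4.1 The finite intersection property

**Corollary 1** *Let $C_t$, $t\in T$, be closed convex subsets of $X$ whose finite intersections are all non-empty. Suppose that one of these finite intersections is $w$-locally-compact and that $L:=\bigcap_{t\in T}(C_t)_\infty$ is a linear space. Then $L$ is finite dimensional, and $\bigcap_{t\in T}C_t=K+L$ for some non-empty $w$-compact convex set $K$.*

*Proof* For $C=X$, $f\equiv0$ and $f_t=\mathrm{i}_{C_t}$, one has $\sup(\Delta)=0$ and $\operatorname{rec}(P)=L$. Condition (3.2) holds with $\overline\lambda$ equal to $1$ on the indices of the $w$-locally-compact intersection and $0$ elsewhere. Theorem 1 gives the result. □

### 4.2 Convex infinite systems

**Corollary 2** *Let $C$ and $f_t$, $t\in T$, be as in Sect. 1, and suppose that (3.2) and (3.3) hold with $f\equiv0$. Then $C\cap F\neq\emptyset$ if and only if $\inf_C\sum_{t\in T}\lambda_tf_t\le0$ for every $\lambda\in\mathbb{P}(T)$.*

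*Proof* The stated inequalities mean that $\sup(\Delta)\le0$ for $f\equiv0$. They follow from $C\cap F\ne\emptyset$ by (1.1), and they imply it by Theorem 1. □
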